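\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,hmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{1)}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TAP}{\mathrm{TAP}}
\newcommand{\HTAP}{H_{\TAP}}
\newcommand{\hTAP}{h_{\TAP}}
\newcommand{\ITAP}{I_{\TAP}}
\newcommand{\fTAP}{f_{\TAP}}
\newcommand{\Crit}{\mathcal{C}_N}
\newcommand{\Max}{\mathcal{M}_N}

\begin{document}

\title[A short proof of the $p$-spin TAP phase diagram]{A short proof of the TAP phase diagram of the spherical pure $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

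\begin{abstract}
Belius and Schmidt determined the phase diagram of the Thouless-Anderson-Palmer (TAP) variational principle for the spherical pure $p$-spin model with $p\ge3$ and no external field. We give a short proof of their result from the same probabilistic input, namely the known complexity of the critical points of the Hamiltonian.

The energies and radii of the non-zero relevant TAP solutions lie on a single curve. Our main step is an identity for TAP energy plus complexity along this curve. It shows, for all temperatures at once, that this sum is at most the annealed free energy, and it identifies the case of equality.

We also settle what happens exactly at the three critical temperatures, where the original statements need small corrections.
\end{abstract}

\maketitle

\section{Introduction}

The approach of Thouless, Anderson and Palmer \cite{TAP77} describes a mean field spin glass through the local maxima of a random function of the magnetization, the TAP energy. Which maxima dominate is decided by a competition between their height and their number. For the spherical pure $p$-spin model this competition was studied by physicists in \cite{KPV93,CS95,BBM96}, and Belius and Schmidt \cite{BS22} gave a mathematical treatment of the whole phase diagram. In this article we derive that phase diagram from one elementary identity.

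Fix an integer $p\ge3$ and an inverse temperature $\beta\ge0$, and put $\xi(x)=x^p$. The Hamiltonian is
\[
H_N(m)=\sqrt N\sum_{i_1,\dots,i_p=1}^N J_{i_1,\dots,i_p}m_{i_1}\cdots m_{i_p},\qquad m\in\R^N,
\]
with independent standard Gaussian coefficients. On the open unit ball the \emph{TAP energy} is $\HTAP(m)=N\hTAP(H_N(m)/N,|m|^2)$, where
\begin{equation}\label{eq:h}
\hTAP(V,q)=\beta V+\frac12\log(1-q)+\frac{\beta^2}{2}\left(1-q^p-pq^{p-1}(1-q)\right).
\end{equation}
Following \cite{BS22}, a \emph{relevant TAP solution} is a local maximum $m$ of $\HTAP$ such that $|m|^2$ belongs to $D_\beta=\{q\in[0,1]:A(q,\beta)\le0\}$, where
\begin{equation}\label{eq:A}
A(q,\beta)=\sup_{x\in(0,1)}\left(\beta^2(1-q)\frac{\xi'(q+x(1-q))-\xi'(q)}{x}-\frac1{1-x}\right).
\end{equation}
This strengthens Plefka's condition $w(q)\le1$, in which
\begin{equation}\label{eq:w}
w(q)=\beta\sqrt{\xi''(q)}\,(1-q)=\beta\sqrt{p(p-1)}\,q^{\frac{p-2}{2}}(1-q)
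\end{equation}
is the quantity written $\sqrt2\beta_2(q)$ in \cite{BS22}.

Let $\mathcal N_N^\varepsilon(U,V,q)$ count the relevant TAP solutions $m$ for which $\HTAP(m)/N$, $H_N(m)/N$ and $|m|^2$ are at distance at most $\varepsilon$ from $U$, $V$ and $q$ respectively. The \emph{TAP complexity} is
\begin{equation}\label{eq:ITAP}
\ITAP(U,V,q)=\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\frac1N\log\mathcal N_N^\varepsilon(U,V,q),
\end{equation}
with the inner limit taken in probability and $\log0=-\infty$. Keeping only the first of the three constraints defines $\ITAP(U)$. We will show that these limits exist and that
\begin{equation}\label{eq:marginal}
\ITAP(U)=\max_{V\in\R,\,q\in D_\beta}\ITAP(U,V,q).
\end{equation}
The variational principle to be solved is
\begin{equation}\label{eq:fTAP}
\fTAP(\beta)=\sup_{U\in\R}\{U+\ITAP(U)\}.
\end{equation}
By a \emph{maximizer} we mean a triple $(U_*,V_*,q_*)$ that maximizes $U+\ITAP(U,V,q)$.

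The answer involves the annealed complexity $I$ of the critical points of $H_N$ on the unit sphere $S_{N-1}$, computed in \cite{ABC13}. With $E_\infty=2\sqrt{(p-1)/p}$, it is given on $[E_\infty,\infty)$ by
\begin{equation}\label{eq:I}
I(E)=\frac12\left(1+r^2-E^2-\log\frac{r^2}{p-1}\right)\quad\text{for }E=\frac{E_\infty}{2}\left(r+\frac1r\right),\ r\in(0,1].
\end{equation}
This function is strictly decreasing and vanishes at a point $E_0>E_\infty$. Let
\[
\bar r=E_0/E_\infty-\sqrt{(E_0/E_\infty)^2-1}\in(0,1)
\]
be the value of $r$ corresponding to $E_0$, and set
\begin{equation}\label{eq:betas}
\begin{aligned}
\tilde\beta_c&=\frac12\sqrt{\frac{p^{p-1}}{(p-1)(p-2)^{p-2}}},&\qquad \beta_c&=\bar r\tilde\beta_c,\\
\beta_d&=\sqrt{\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}},& \beta_s&=\sqrt{\frac{(p-1)^{p-1}}{p\bar r^2(p-1-\bar r^2)^{p-2}}}.
\end{aligned}
\end{equation}
We will see that $\beta_c<\tilde\beta_c<\beta_d<\beta_s$.

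The five theorems below are Theorems 1.1--1.5 of \cite{BS22}, amended at the critical temperatures as explained in Section \ref{sec:relation}. The first says that non-zero solutions appear after $\beta_c$.

\begin{teor}[Complexity threshold]\label{thm:threshold}
Let $\beta\le\beta_c$. The origin is a relevant TAP solution, and with probability tending to one $\HTAP$ has no other critical point. Hence $\ITAP(\beta^2/2)=0$, $\ITAP(U)=-\infty$ for $U\ne\beta^2/2$, and $\fTAP(\beta)=\beta^2/2$. If instead $\beta>\beta_c$, then $\sup_U\ITAP(U)>0$.
\end{teor}

The second expresses the TAP complexity through $I$.

\begin{teor}[TAP rate function]\label{thm:rate}
For $\beta\ge\beta_c$ there are numbers $U_{\min}\le U_{\max}$, equal exactly when $\beta=\beta_c$, and strictly increasing functions
\[
q_U:[U_{\min},\infty)\to D_\beta\cap[\tfrac{p-2}{p},1),\qquad E_U:[U_{\min},\infty)\to[E_\infty,\infty),
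\]
with $E_U(U_{\max})=E_0$, such that the following holds.
\begin{enumerate}
\item If $\beta>\beta_c$, then
\[
\ITAP(U,V,q)=\begin{cases}
I(E_U(U))&\text{if }U\in[U_{\min},U_{\max}],\ q=q_U(U),\ V=q^{p/2}E_U(U),\\
0&\text{if }(U,V,q)=(\beta^2/2,0,0)\text{ and }\beta\le\beta_d,\\
-\infty&\text{otherwise.}
\end{cases}
\]
In this case the least and greatest values of $\HTAP/N$ at non-zero relevant TAP solutions converge in probability to $U_{\min}$ and $U_{\max}$.
\item $U_{\max}\le\beta^2/2$, with equality if and only if $\beta=\beta_s$.
\end{enumerate}
\end{teor}

For $\beta<\beta_c$ put $U_{\max}=-\infty$. The remaining theorems solve \eqref{eq:fTAP}. Before the dynamic transition $\beta_d$ the origin dominates.

\begin{teor}[High temperature]\label{thm:high}
If $\beta\le\beta_d$, then $\fTAP(\beta)=\beta^2/2>U_{\max}$, and $(\beta^2/2,0,0)$ is a maximizer, of complexity zero. For $\beta<\beta_d$ it is the only maximizer. For $\beta=\beta_d$ there is exactly one more, given by $U=U_{\min}$, $q=\frac{p-2}{p-1}$ and $V=q^{p/2}E_\infty$.
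\end{teor}

Between $\beta_d$ and the static transition $\beta_s$, exponentially many solutions together produce the same value.

\begin{teor}[Intermediate temperature]\label{thm:mid}
If $\beta_d<\beta<\beta_s$, then $\fTAP(\beta)=\beta^2/2$ and the maximizer is unique. Its coordinate $q_*$ is the only root of $p\beta^2q^{p-2}(1-q)=1$ in $[\frac{p-2}{p-1},1)$. With $E_*=\frac{E_\infty}{2}(w(q_*)+1/w(q_*))$ we have
\[
V_*=q_*^{p/2}E_*,\qquad U_*=\hTAP(V_*,q_*)\in(U_{\min},U_{\max}),
\]
and
\begin{equation}\label{eq:midI}
\ITAP(U_*,V_*,q_*)=I(E_*)=-\frac12\log(1-q_*)-\frac{q_*}{2}-\frac{q_*^2}{2p(1-q_*)}>0.
\end{equation}
\end{teor}

From $\beta_s$ onwards the highest solutions dominate.

\begin{teor}[Low temperature]\label{thm:low}
If $\beta\ge\beta_s$, then the maximizer is unique. Its coordinate $q_*$ is the only root of $w(q)=\bar r$ in $[\frac{p-2}{p},1)$, and
\[
V_*=q_*^{p/2}E_0,\qquad U_*=\hTAP(V_*,q_*)=U_{\max},\qquad \ITAP(U_*,V_*,q_*)=0.
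\]
With $\rho=q_*/(1-q_*)$ we have
\begin{equation}\label{eq:lowf}
\begin{aligned}
\fTAP(\beta)=U_{\max}&=\sup_{q\in[\frac{p-2}{p},1):\,w(q)\le1}\hTAP(q^{p/2}E_0,q)\\
&=\frac{\beta^2}{2}+\frac12\log(1-q_*)+\frac2p\frac{E_0}{E_\infty}\bar r\rho-\frac{\bar r^2\rho}{2(p-1)}\left(1+\frac\rho p\right).
\end{aligned}
\end{equation}
This value equals $\beta^2/2$ for $\beta=\beta_s$ and is strictly smaller than $\beta^2/2$ for $\beta>\beta_s$.
\end{teor}

\subsection{Relation to the work of Belius and Schmidt}\label{sec:relation}
As in \cite{BS22}, we use homogeneity to match TAP solutions with local maxima of $H_N$ on the sphere, and we take the number of the latter from \cite{ABC13,Sub17}. We use no other outside result.

The main difference lies in the optimization. Section 8 of \cite{BS22} takes ten lemmas. For $\beta>\beta_d$ it solves a problem in two variables by examining its critical points and boundary. For smaller $\beta$ it bounds an endpoint value, by one computation for $\beta\le\tilde\beta_c$ and another for $\beta\ge\tilde\beta_c$. We show instead that a non-zero relevant TAP solution $m$, with $q=|m|^2$, $U=\HTAP(m)/N$ and $E=H_N(m/|m|)/N$, always satisfies
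\begin{equation}\label{eq:preview}
U+I(E)=\frac{\beta^2}{2}-\frac12\int_1^t(s-1)\left(\frac{2}{py}-\frac1s\right)ds,
\end{equation}
where $t=p\beta^2q^{p-2}(1-q)$ and $y=(1-q)t$. The second factor of the integrand is positive between $1$ and $t$. At the endpoint $1$ its sign comes from Plefka's condition, and at the endpoint $t$ from the radial stability condition $q\ge\frac{p-2}{p}$. So $U+I(E)\le\beta^2/2$, with equality exactly when $t=1$. The transitions $\beta_d$ and $\beta_s$ occur when the root of $t=1$ enters and leaves the range of squared radii at which solutions exist.

Two preparatory steps also become shorter. An integral formula for $A$ replaces the binomial estimates in \cite[Lemma 2.1]{BS22}. The sign of one first derivative replaces the classification of all radial critical points in \cite[Theorem 4.4]{BS22}.

Our statements depart from those in the July 2022 version of \cite{BS22} at three values of $\beta$. In each case the proofs below show that a change is necessary.
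\begin{enumerate}
\item Theorem 1.2 there includes $\beta=\beta_c$. At that point $U_{\min}=U_{\max}$, and with probability tending to one there is no non-zero solution.
\item The same theorem places the equality $U_{\max}=\beta^2/2$ at $\beta_d$. It occurs at $\beta_s$.
\item Theorem 1.3 there asserts uniqueness of the maximizer also at $\beta_d$, where there are two.
\end{enumerate}
We read the count \cite[(1.24)]{BS22} as a count of relevant solutions, in agreement with the index of notation and the proofs of that paper.

\subsection{Relation to other work}
The separation of radial and angular variables goes back to \cite{KPV93,CS95}. The selection of the stable radial branch, and the use of $q$ as a parameter along it, are explained in \cite{CLR03}. Up to a constant factor our $y$ is the square of the variable $z$ of Crisanti and Sommers, and the first formula in \eqref{eq:identity} below is a rearrangement of their expression for the complexity. They also noted that TAP energy plus complexity reproduces the annealed value between the dynamic and static transitions \cite{CS95}; see also \cite{BBM96,Bar97}.

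Among rigorous works, Ben Arous and Jagannath \cite[Theorem 2.4]{BJ24} obtain the value $\beta^2/2$ from a closely related variational problem in a range of temperatures above the static one. For $\beta\le\beta_d$, Kim \cite[Proposition 5.1]{Kim26} maximizes TAP energy plus annealed complexity over $E$ at fixed $q$. He finds that the maximum is below $\beta^2/2$ if $q>\frac{p-2}{p-1}$ and above it if $q<\frac{p-2}{p-1}$. Relevant solutions occur in the latter range whenever $\beta_c<\beta<\beta_d$, so that result does not give Theorem \ref{thm:high}. We are not aware of an earlier use of \eqref{eq:preview}.

Like \cite{BS22}, this article concerns only the variational principle \eqref{eq:fTAP}. The free energy of the model is computed by a TAP approach in \cite{Sub21}.

\subsection{Structure of the paper}
Section \ref{sec:prel} states the probabilistic input. Section \ref{sec:det} finds the curve of relevant TAP solutions, and Section \ref{sec:rate} counts them. Section \ref{sec:opt} proves \eqref{eq:preview} and reads off the phases.

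\section{Preliminaries}\label{sec:prel}

For $J\subset\R$ let $\Crit(J)$ be the number of critical points $\sigma$ of $H_N$ on $S_{N-1}$ with $H_N(\sigma)/N\in J$. Let $\Max(J)$ be the number of these that are local maxima.

\begin{teor}[\cite{ABC13,Sub17}]\label{thm:input}
The following holds as $N\to\infty$.
\begin{enumerate}
\item For $E\ge E_\infty$ we have $\frac1N\log\E\,\Crit([E,\infty))\to I(E)$.
\item For $E>E_\infty$ there is a constant $c(E)>0$ such that $\E\,\Crit([E,\infty))$ and $\E\,\Max([E,\infty))$ are both asymptotic to $c(E)N^{-1/2}e^{NI(E)}$.
\item For $E\in(E_\infty,E_0)$ we have $\Crit([E,\infty))/\E\,\Crit([E,\infty))\to1$ in probability.
\end{enumerate}
\end{teor}

Part 1) is Theorem 2.8 of \cite{ABC13}, part 2) is Theorem 2.17(a) and Corollary 2.18 there, and part 3) is Corollary 2 of \cite{Sub17}. Those papers work with minima, which is equivalent because $-H_N$ has the law of $H_N$. In their notation $I(E)=\Theta_p(-E)$. Whether the half-lines are open or closed does not matter, since a fixed number is almost surely not a critical value \cite[Theorem 2.2]{ABC13}.

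\begin{lem}\label{lem:count}
With probability tending to one, $\Crit([E_0,\infty))=0$. If $J\subset(E_\infty,E_0)$ is an interval with endpoints $a<b$, then $\frac1N\log\Max(J)\to I(a)>0$ in probability.
\end{lem}

\begin{proof}
Markov's inequality gives the first claim from part 2) of Theorem \ref{thm:input}, and the upper bound in the second claim from part 1).

For $E\in(E_\infty,E_0)$, part 2) shows that the non-negative variable $(\Crit-\Max)([E,\infty))$ has mean $o(\E\,\Crit([E,\infty)))$. With part 3) this gives $\frac1N\log\Max([E,\infty))\to I(E)$ in probability. If $a<a'<b'<b$, then
\[
\Max(J)\ge\Max([a',\infty))-\Max([b',\infty)),
\]
and the right-hand side has exponential rate $I(a')$ because $I(a')>I(b')$. Let $a'\downarrow a$.
\end{proof}

\section{Deterministic description of relevant TAP solutions}\label{sec:det}

When $\beta=0$ we have $\HTAP(m)=\frac N2\log(1-|m|^2)$ and $D_\beta=[0,1]$, and all claims are immediate. From now on $\beta>0$. Define
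\begin{equation}\label{eq:t}
t(q)=p\beta^2q^{p-2}(1-q),\qquad\text{so that}\qquad w(q)^2=(p-1)(1-q)\,t(q),
\end{equation}
and consider the three points
\[
q_c=\frac{p-2}{p}\quad<\quad q_d=\frac{p-2}{p-1}\quad<\quad q_s=1-\frac{\bar r^2}{p-1}.
\]
Both $w$ and $t$ vanish at $0$ and $1$. On $(0,1)$ the derivative $w'$ has the sign of $q_c-q$, and $t'$ has the sign of $q_d-q$. The definitions \eqref{eq:betas} say precisely that
\begin{equation}\label{eq:values}
w(q_c)=\frac{\beta}{\tilde\beta_c}=\bar r\frac{\beta}{\beta_c},\qquad t(q_d)=\frac{\beta^2}{\beta_d^2},\qquad t(q_s)=\frac{\beta^2}{\beta_s^2}.
\end{equation}
The ordering $\beta_c<\tilde\beta_c<\beta_d<\beta_s$ therefore follows from $\bar r<1$ and $w(q_c)^2>w(q_d)^2=t(q_d)>t(q_s)$.

\begin{lem}\label{lem:D}
Let $q\in[0,1)$. If $q\in D_\beta$ then $w(q)\le1$, and for $q\ge q_c$ the converse holds. Moreover $0\in D_\beta$ if and only if $\beta\le\beta_d$.
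\end{lem}

\begin{proof}
By \eqref{eq:w} and the fundamental theorem of calculus, \eqref{eq:A} can be written as
\[
A(q,\beta)=\sup_{x\in(0,1)}\frac1x\int_0^x\frac{w(q+s(1-q))^2-1}{(1-s)^2}\,ds.
\]
Letting $x\downarrow0$ gives the first claim. The converse holds because $w$ decreases on $[q_c,1]$. Finally \eqref{eq:A} gives $A(0,\beta)=\sup_x\frac{t(x)-1}{1-x}$, and $\max t=\beta^2/\beta_d^2$.
\end{proof}

Put $f(E,q)=\hTAP(q^{p/2}E,q)$. Since $H_N$ is homogeneous of degree $p$,
\begin{equation}\label{eq:polar}
\HTAP(\sqrt q\,\sigma)=Nf(H_N(\sigma)/N,q)\qquad\text{for }\sigma\in S_{N-1},\ q\in(0,1).
\end{equation}
We have $\partial_Ef=\beta q^{p/2}>0$ and
\begin{equation}\label{eq:radial}
\partial_qf(E,q)=\frac{p\beta}{2}q^{\frac{p-2}{2}}E-\frac{1+w(q)^2}{2(1-q)}=\frac{w(q)}{E_\infty(1-q)}\,\bigl(E-e(q)\bigr),
\end{equation}
where
\[
e(q)=\frac{E_\infty}{2}\left(w(q)+\frac1{w(q)}\right).
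\]
Let $q_{\min}$ be the least $q\ge q_c$ with $w(q)\le1$. By Lemma \ref{lem:D} we have $D_\beta\cap[q_c,1)=[q_{\min},1)$. On $(q_{\min},1)$ we have $w<1$ and $w'<0$, and hence $e'>0$.

\begin{lem}\label{lem:solutions}
The origin is a local maximum of $\HTAP$, with value $N\beta^2/2$. For $m=\sqrt q\,\sigma$ with $\sigma\in S_{N-1}$ and $q\in(0,1)$, the following holds with $E=H_N(\sigma)/N$.
\begin{enumerate}
\item If $m$ is a critical point of $\HTAP$, then $\sigma$ is a critical point of $H_N$ on $S_{N-1}$ and $E=e(q)$.
\item The point $m$ is a relevant TAP solution if and only if $\sigma$ is a local maximum of $H_N$ on $S_{N-1}$, $E=e(q)$ and $q>q_{\min}$.
\end{enumerate}
\end{lem}

\begin{proof}
As $m\to0$ we have $\HTAP(m)=\frac N2(\beta^2-|m|^2)+O(|m|^3)$, which proves the first claim. Part 1) follows from \eqref{eq:polar} and \eqref{eq:radial}.

Since $\partial_Ef>0$, the point $m$ is a local maximum exactly when $\sigma$ is a local maximum on the sphere and $q$ is a local maximum of $f(E,\cdot)$. Indeed, these two conditions give $f(H_N(\sigma')/N,q')\le f(E,q')\le f(E,q)$ for $(\sigma',q')$ near $(\sigma,q)$, and their necessity is clear. So for part 2) it remains to decide, given $E=e(q)$ and $q\in D_\beta$, whether $q$ is a local maximum of $f(E,\cdot)$.

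If $q>q_{\min}$, then $e'(q)>0$, and $q$ is a local maximum by \eqref{eq:radial}. If $q\le q_{\min}$, Lemma \ref{lem:D} leaves two possibilities. Either $q\le q_c$, and just to the left of $q$ the function $w$ increases to $w(q)\le1$. Or $q=q_{\min}>q_c$, and just to the left of $q$ it decreases to $w(q)=1$. In both cases $e>e(q)$ there. Thus $\partial_qf(E,\cdot)<0$ just to the left of $q$, and $q$ is not a local maximum.
\end{proof}

A relevant solution of squared radius $q>0$ therefore has $\HTAP/N=u(q)$ and $H_N/N=v(q)$, where
\[
u(q)=f(e(q),q),\qquad v(q)=q^{p/2}e(q),\qquad q\in[q_{\min},1).
\]
By \eqref{eq:radial},
\begin{equation}\label{eq:uprime}
u'(q)=\beta q^{p/2}e'(q).
\end{equation}
So $e$, $u$ and $v$ are continuous and strictly increasing on $[q_{\min},1)$, and they tend to infinity as $q\to1$.

Now let $\beta\ge\beta_c$. Then $w(q_{\min})=\min(1,\bar r\beta/\beta_c)\ge\bar r$, with equality only for $\beta=\beta_c$. Let $q_{\max}$ be the root of $w=\bar r$ in $[q_c,1)$, so that $e(q_{\max})=E_0$. The interval
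\begin{equation}\label{eq:Q}
Q=[q_{\min},q_{\max}]=\{q\in[q_c,1):\bar r\le w(q)\le1\}
\end{equation}
is a single point exactly when $\beta=\beta_c$. The objects in Theorem \ref{thm:rate} are
\[
U_{\min}=u(q_{\min}),\qquad U_{\max}=u(q_{\max}),\qquad q_U=u^{-1},\qquad E_U=e\circ u^{-1},
\]
and we have just verified the properties listed in its first sentence.

\section{Complexity threshold and TAP rate function}\label{sec:rate}

In this section we combine Lemmas \ref{lem:count} and \ref{lem:solutions}. The argument also proves the existence of the limits \eqref{eq:ITAP} and the relation \eqref{eq:marginal}.

\begin{proof}[Proof of Theorem \ref{thm:threshold} and Theorem \ref{thm:rate} 1)]
By Lemmas \ref{lem:D} and \ref{lem:solutions}, the origin is relevant if and only if $\beta\le\beta_d$. By Lemma \ref{lem:count} we may work on the event $\Crit([E_0,\infty))=0$.

If $\beta\le\beta_c$, then $w\le\bar r$ by \eqref{eq:values}, so $e\ge E_0$ on $(0,1)$. Lemma \ref{lem:solutions} 1) then excludes non-zero critical points, and all claims for $\beta\le\beta_c$ follow.

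Let $\beta>\beta_c$. By Lemma \ref{lem:solutions} 2), every non-zero relevant solution has squared radius in $(q_{\min},q_{\max})$. The number of these counted by $\mathcal N_N^\varepsilon(U,V,q)$ is exactly $\Max(e(K_\varepsilon))$, where
\[
K_\varepsilon=\bigl\{x\in(q_{\min},q_{\max}):|u(x)-U|\le\varepsilon,\ |v(x)-V|\le\varepsilon,\ |x-q|\le\varepsilon\bigr\}.
\]
This set is an interval, by monotonicity of $u$ and $v$. If $(U,V,q)$ is off the compact curve $\{(u(x),v(x),x):x\in Q\}$, then $K_\varepsilon$ is empty for small $\varepsilon$. If it is on the curve, then $K_\varepsilon$ has positive length and its endpoints tend to $q$ as $\varepsilon\downarrow0$. By Lemma \ref{lem:count} the exponential rate is then $I(e(\inf K_\varepsilon))>0$, which tends to $I(e(q))$. The origin adds one solution at $(\beta^2/2,0,0)$ when $\beta\le\beta_d$. This proves the formula for $\ITAP(U,V,q)$.

The same argument with only the first constraint in $K_\varepsilon$ proves \eqref{eq:marginal}. In particular $\ITAP(U_{\min})\ge I(e(q_{\min}))>0$. Finally, each subinterval of $Q$ of positive length contains the squared radius of a relevant solution with probability tending to one. Hence the extreme TAP energies converge to $u(q_{\min})$ and $u(q_{\max})$.
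\end{proof}

\section{Solution of the optimization problem}\label{sec:opt}

It remains to maximize the function
\[
F(q)=u(q)+I(e(q)),\qquad q\in[q_{\min},1),
\]
over $Q$, and to compare the result with $\beta^2/2$. For $x,y>0$ let
\begin{equation}\label{eq:Phi}
\Phi_y(x)=x-1-\log x-\frac{(x-1)^2}{py}=-\int_1^x(s-1)\left(\frac2{py}-\frac1s\right)ds.
\end{equation}
The next proposition contains \eqref{eq:preview}.

\begin{prop}\label{prop:key}
Let $\beta>0$ and $q\in[q_{\min},1)$. Write $t=t(q)$ and $y=(1-q)t=w(q)^2/(p-1)$. Then
\begin{equation}\label{eq:identity}
I(e(q))=\frac12\Phi_y(y)\qquad\text{and}\qquad F(q)=\frac{\beta^2}{2}+\frac12\Phi_y(t).
\end{equation}
Furthermore:
\begin{enumerate}
\item $F(q)\le\beta^2/2$, with equality if and only if $t=1$.
\item If $q>q_{\min}$, then $F'(q)$ has the sign of $t-1$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $w=w(q)$ and $e=e(q)$. Since $\sqrt{py}=2w/E_\infty=p\beta q^{(p-2)/2}(1-q)$, we have
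\begin{equation}\label{eq:subs}
e=\sqrt{py}+\frac{1-y}{\sqrt{py}},\qquad p\beta^2q^{p-1}(1-q)=t-y,\qquad \beta q^{p/2}=\frac{t-y}{\sqrt{py}}.
\end{equation}
As $w\le1$, formula \eqref{eq:I} applies with $r=w$ and gives
\[
2I(e)=1+(p-1)y-\left(py+2(1-y)+\frac{(1-y)^2}{py}\right)-\log y=\Phi_y(y).
\]
Inserting \eqref{eq:subs} and $1-q=y/t$ into \eqref{eq:h} gives
\begin{align*}
2u(q)-\beta^2&=2\beta q^{p/2}e-\beta^2q^p-p\beta^2q^{p-1}(1-q)+\log(1-q)\\
&=t-y-\log\frac ty+\frac{2(t-y)(1-y)-(t-y)^2}{py}\\
&=\Phi_y(t)-\Phi_y(y),
\end{align*}
because the last numerator equals $(y-1)^2-(t-1)^2$. Adding the two displays completes the proof of \eqref{eq:identity}.

For 1), note that $w\le1$ gives $py\le\frac{p}{p-1}<2$, while $q\ge q_c$ gives $py=p(1-q)t\le2t$. Hence $\frac2{py}>\frac1s$ for all $s$ strictly between $1$ and $t$. By \eqref{eq:Phi}, $\Phi_y(t)$ is negative both for $t<1$ and for $t>1$, and it vanishes for $t=1$.

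For 2), differentiating \eqref{eq:I} gives $I'(E)=2r/E_\infty-E$. So $I'(e)=(y-1)/\sqrt{py}$ by \eqref{eq:subs}. With \eqref{eq:uprime} we obtain
\[
F'(q)=\left(\beta q^{p/2}+I'(e)\right)e'(q)=\frac{t-1}{\sqrt{py}}\,e'(q),
\]
and $e'(q)>0$.
\end{proof}

The phase diagram now depends only on where $t=1$.

\begin{lem}\label{lem:root}
Let $\beta\ge\beta_c$. The equation $t(q)=1$ has a root in $Q$ if and only if $\beta_d\le\beta\le\beta_s$. There is then exactly one root in $Q$, and it is also the only root in $[q_d,1)$. It equals $q_{\min}$ exactly when $\beta=\beta_d$, and $q_{\max}$ exactly when $\beta=\beta_s$. If $\beta>\beta_s$, then $t>1$ on $Q$.
\end{lem}

\begin{proof}
At a root $q$ we have $w(q)^2=(p-1)(1-q)$ by \eqref{eq:t}. By \eqref{eq:Q}, the root therefore lies in $Q$ if and only if $q_d\le q\le q_s$. It equals $q_{\min}$ if and only if $q=q_d$, and $q_{\max}$ if and only if $q=q_s$. Since $t$ is strictly decreasing on $[q_d,1)$, with $t(q_d)=\beta^2/\beta_d^2$ and $t(q_s)=\beta^2/\beta_s^2$, all claims but the last follow.

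If $\beta>\beta_s$, then $w(q_s)^2=\bar r^2t(q_s)>\bar r^2$, so $q_{\max}>q_s$. By \eqref{eq:t},
\[
t(q_{\max})=\frac{1-q_s}{1-q_{\max}}>1.
\]
As $t-1$ has no zero in the interval $Q$, it is positive throughout $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate} 2)]
Since $I(E_0)=0$ we have $U_{\max}=F(q_{\max})$. The claim follows from Proposition \ref{prop:key} 1) and Lemma \ref{lem:root}.
\end{proof}

For $\beta>\beta_c$, Theorem \ref{thm:rate} 1) lists the candidates for a maximizer. They are the triples $(u(q),v(q),q)$ with $q\in Q$, of value $F(q)$, and, when $\beta\le\beta_d$, the triple $(\beta^2/2,0,0)$, of value $\beta^2/2$.

\begin{proof}[Proof of Theorem \ref{thm:high}]
For $\beta\le\beta_c$ the origin gives the only candidate, by Theorem \ref{thm:threshold}. For $\beta_c<\beta<\beta_d$, Proposition \ref{prop:key} 1) and Lemma \ref{lem:root} give $F<\beta^2/2$ on $Q$. For $\beta=\beta_d$ they give $F\le\beta^2/2$ on $Q$, with equality exactly at $q_{\min}=q_d$, where $w=1$ and $e=E_\infty$. The inequality $U_{\max}<\beta^2/2$ follows from Theorem \ref{thm:rate} 2).
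\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mid}]
By the same two results, the maximum of $F$ on $Q$ is $\beta^2/2$. It is attained only at the root $q_*$ of $t=1$ in $[q_d,1)$, which is an interior point of $Q$. Hence $U_*=u(q_*)\in(U_{\min},U_{\max})$ and $E_*=e(q_*)<E_0$, so $I(E_*)>0$. At $q_*$ we have $y=1-q_*$, and the first formula in \eqref{eq:identity} becomes \eqref{eq:midI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
By Lemma \ref{lem:root} and Proposition \ref{prop:key}, using part 1) if $\beta=\beta_s$ and part 2) if $\beta>\beta_s$, the maximum of $F$ on $Q$ is attained only at $q_*=q_{\max}$. There $e=E_0$ and $I(e)=0$, so $\fTAP(\beta)=U_{\max}$. The comparison with $\beta^2/2$ is Theorem \ref{thm:rate} 2).

By \eqref{eq:radial} and the monotonicity of $e$, the function $f(E_0,\cdot)$ attains its maximum over $[q_{\min},1)$ at $q_{\max}$. This is the first line of \eqref{eq:lowf}. For the second line, $w(q_*)=\bar r$ gives
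\[
\beta q_*^{p/2}=\frac{\bar r\rho}{\sqrt{p(p-1)}}=\frac{2\bar r\rho}{pE_\infty},\qquad p\beta^2q_*^{p-1}(1-q_*)=\frac{\bar r^2\rho}{p-1},
\]
and we insert these into \eqref{eq:h}.
\end{proof}

\begin{rem}
The definition of $D_\beta$ entered only through Lemma \ref{lem:D}. All five theorems therefore hold for any family of sets with the properties in that lemma, which recovers \cite[Theorem 2.2]{BS22}.
\end{rem}

\end{document}
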